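# A tight linear bound on the typical capacity of noisy quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparametrized Quantum Neural Network (QNN) can move its output in every available direction of state space, and the eigenvalues of the Quantum Fisher Information Matrix (QFIM) measure how easily it does so. Depolarizing noise suppresses these eigenvalues exponentially in the depth, but non-unital noise, resets and error correction can prevent this decay. Here we determine how much they can recover. We consider QNNs in which each parameter is the angle of one single-qubit rotation about one of finitely many axes. Noise acts just before each rotation, and arbitrary noiseless channels with unlimited ancillas act in between. For every non-unitary noise channel, we prove that the trace of the QFIM of an $n$-qubit output, averaged over uniformly random angles, is $O(n)$ at any depth. For Pauli rotations under depolarizing, bit-flip or amplitude-damping noise of strength $p\le1/2$, the bound is $O(n/p)$. We show that this order is optimal for small $p$ and $n\gtrsim\log(1/p)$: a noisy circuit with fixed gates on $O(\log(1/p))$ qubits has $\Omega(n/p)$ eigenvalues above a constant at every point. Finally, a linear bound holds at all points of all such QNNs exactly when the noise has Kraus rank four. Otherwise, exponentially many large eigenvalues can occur in a small region of the landscape.

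## I. Introduction

The theory of overparametrization for Quantum Neural Networks (QNNs) is built on the Quantum Fisher Information Matrix (QFIM). Its rank counts the directions in which the parameters can move the output state, and a QNN is overparametrized once this rank saturates [1]. The rank also serves as a measure of capacity, and it can reach $2^{n+1}-2$ for pure states of $n$ qubits [2].

García-Martín, Larocca and Cerezo [3] showed that noise changes this picture in two ways. It can raise the rank, and if it has a depolarizing component it suppresses all eigenvalues exponentially in the depth. They identified a quasi-overparametrized regime at weak noise, in which the large eigenvalues survive. They also proposed to measure capacity by counting the eigenvalues above a threshold, and left the study of this measure open. The redistribution of the spectrum by weak noise was examined further in Ref. [4].

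The suppression theorems of Ref. [3], like the earlier results of Refs. [5, 6], rely on the state approaching the maximally mixed one. A supply of fresh qubits stops this, and non-unital noise can itself provide such a supply [7]. One might therefore hope that a deep QNN with dissipation or error correction keeps a number of useful directions far larger than $n$.

Existing results do not settle the matter. Circuits under general noise are known to be effectively shallow when all their gates are random [8, 9], and Pauli-path methods control expectation values when the fixed gates are Clifford [10]. Neither setting allows arbitrary error correction. Metrological bounds [11, 12] limit the information gained per use of a gate, so they let the trace of the QFIM grow with the number of parameters. The closest result we know is classical. If a statistical model has a sub-Gaussian score, the trace of the Fisher information of a $k$-bit summary is $O(k)$ [13, 14]. A noisy quantum gate need not reduce to such a model, and we will see that the direct quantum analogue is false.

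In this work we prove that a linear bound nevertheless holds on average over the landscape. We assume that each parameter enters one rotation and that noise acts just before that rotation. Everything else in the circuit is arbitrary. Theorem 1 covers Pauli generators of any weight, provided that the noise contracts them. Theorem 2 covers single-qubit rotations about finitely many axes under every non-unitary noise. To our knowledge, these are the first bounds on the trace of the QFIM that are independent of both the depth and the number of fresh qubits. Theorem 3 gives a matching construction for weak noise, and Theorem 4 identifies the channels for which the average can be dropped. As a consequence, we find the optimal order of the averaged capacity measure of Ref. [3] for three standard noise models.

## II. Framework

### A. Quantum neural networks

We study output states of the form

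$$
\rho_{\boldsymbol\theta}=\Lambda_M\circ\mathcal C^M_{\theta_M}\circ\mathcal N_M\circ\cdots\circ\Lambda_1\circ\mathcal C^1_{\theta_1}\circ\mathcal N_1(\rho). \tag{1}
$$

The gate $\mathcal C^m_\theta$ is conjugation by $e^{-i\theta P_m/2}$, where $P_m$ is Hermitian and $P_m^2=I$. Pauli strings are the main example. The channel $\mathcal N_m$ is the noise preceding that gate.

The $\Lambda_m$ are arbitrary channels between finite-dimensional systems. They may contain fixed gates, further noise, ancillas, measurements with feedback and perfect error correction. Neither $\Lambda_m$, $\mathcal N_m$ nor the input $\rho$ depends on $\boldsymbol\theta$. Only the size of the output is restricted: it has $n$ qubits and dimension $d=2^n$.

### B. Quantum Fisher information and capacity

We use the same mixed-state QFIM $F$ as Ref. [3], in its variational form. For $z\in\mathbb R^M$ and $\partial_z=\sum_mz_m\partial_m$,

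$$
z^TFz=\max_{L=L^\dagger}\left(2\operatorname{Tr}[L\,\partial_z\rho_{\boldsymbol\theta}]-\operatorname{Tr}[\rho_{\boldsymbol\theta}L^2]\right). \tag{2}
$$

The QFIM does not increase under parameter-independent channels. For one parameter, it equals the classical Fisher information of a measurement in the eigenbasis of the optimal $L$, summed over the outcomes of nonzero probability [15].

**Definition 1 (Capacity at threshold $\epsilon$ [3]).** $D^{(\epsilon)}(\boldsymbol\theta)$ is the number of eigenvalues of $F$ larger than $\epsilon$.

Clearly $D^{(\epsilon)}\le\operatorname{Tr}F/\epsilon$. Our upper bounds hold for every input state, so they also hold after averaging over a dataset.

### C. Quantum noise preliminaries

We write $\mathcal N^*$ for the adjoint of a channel, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The Kraus rank of a channel is the dimension of the span of its Kraus operators.

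The three *standard noises* of strength $0<p\le1/2$ are:

- depolarizing noise, $\rho\mapsto(1-p)\rho+pI/2$;
- bit-flip noise, $\rho\mapsto(1-p)\rho+pX\rho X$;
- amplitude damping $\mathcal A_p$, with Kraus operators $\operatorname{diag}(1,\sqrt{1-p})$ and $\sqrt p\,|0\rangle\langle1|$.

**Definition 2.** Let $\mathcal N$ be a qubit channel. An *$\mathcal N$-noisy QNN* is a network (1) in which each $P_m$ is a single-qubit operator $\hat n\cdot\vec\sigma$ with $|\hat n|=1$, and $\mathcal N_m$ applies $\mathcal N$ to that qubit.

## III. Results

### A. Bit-flip toy model

We begin with an example showing that noise alone need not limit the capacity at a given point. Consider independent trials with success probabilities $q_m=a\sin^2(\theta_m/2)$, where $0<a\le1$. Record the index of the first success, or $0$ if there is none. We work in the region

$$
\mathcal B=\Big\{\boldsymbol\theta:\ \sum_m\theta_m^2\le1,\ \theta_m\ne0\text{ for all }m\Big\}.
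$$

The score for $\theta_m$ vanishes unless trial $m$ is reached, and it has mean zero given the earlier trials. The Fisher matrix of the record is therefore diagonal. On $\mathcal B$ its entries are

$$
\frac{(\partial_mq_m)^2}{q_m(1-q_m)}\prod_{l<m}(1-q_l)\ \ge\ a\cos^2\frac{\theta_m}2\,\Big(1-\sum_l\frac{\theta_l^2}4\Big)\ \ge\ \frac a2. \tag{3}
$$

The record occupies only $\log_2(M+1)$ bits. A similar binary encoding of arrival times is used in quantum telescopy [16].

**Proposition 1.** *For $n\ge2$ there is a unitary $n$-qubit circuit with $M=2^{n-1}-1$ trainable single-qubit rotations with the following property. If bit-flip noise of any strength acts on every qubit before and after every gate, then $F\ge I/2$ on $\mathcal B$.*

*Proof.* After conjugating by Hadamard gates, we may take the errors to be $Z$ operators. Start with one sensor qubit and an $(n-1)$-qubit register in $|0\rangle|0\rangle$. At step $m$, apply $e^{-i\theta_mY/2}$ to the sensor. Then apply the permutation that exchanges $|1\rangle|0\rangle$ with $|0\rangle|m\rangle$.

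Fix any pattern of errors. By induction, the state after step $m$ is

$$
\pm\prod_{l\le m}\cos\frac{\theta_l}2\,|0\rangle|0\rangle+\sum_{l=1}^m|\phi_l\rangle|l\rangle,\qquad \|\phi_l\|^2=\sin^2\frac{\theta_l}2\prod_{k<l}\cos^2\frac{\theta_k}2.
$$

Measuring the register therefore gives the record above with $a=1$, and Eq. (3) applies. ∎

Thus the depolarizing component in Theorem 4 of Ref. [3] cannot simply be removed. Under the bit-flip noise of that paper's toy model, exponentially many eigenvalues can stay large at exponential depth. We now show that such points must be rare.

### B. Noise that contracts the generators

Define

$$
\delta_m=1-\|\mathcal N_m^*(P_m)\|.
$$

This number is positive exactly when no output of $\mathcal N_m$ is supported in a single eigenspace of $P_m$. For a non-identity Pauli string and the local depolarizing plus Pauli noise of Ref. [3], we have $\delta_m\ge p$.

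**Theorem 1.** *Consider any network (1) with independent random angles. Let $v_m$ be the least eigenvalue of the covariance matrix of $(\cos\theta_m,\sin\theta_m)$. Then*

$$
\sum_{m=1}^Mv_m\,\delta_m\,\mathbb E[F_{mm}]\le8\ln d.
$$

*In particular, if the angles are uniform on $[0,2\pi]$ and $\delta_m\ge\delta>0$ for all $m$, then*

$$
\mathbb E\operatorname{Tr}F\le(16\ln2)\,\frac n\delta. \tag{4}
$$

The proof is in Appendix A. The noise may be non-unital and correlated across qubits. For comparison, $M$ noiseless $Z$ rotations of a single qubit in $|+\rangle$ already give $\operatorname{Tr}F=M$.

The theorem also applies locally. If $\theta_m$ is uniform on any interval of length $w\le2\pi$, then $v_m=\Omega(w^4)$. Indeed, after centering the interval, the cosine and sine are uncorrelated, with variances of order $w^4$ and $w^2$. Hence the average of $\operatorname{Tr}F$ over any box of side $w$, including one around a trained point, is $O(n/(\delta w^4))$.

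The proof cannot track the entropy of the state, because the channels $\Lambda_m$ can remove it. We instead cut the circuit at an intermediate time and assign an entropy to the channel that remains to be applied. As the cut moves forward, this quantity changes monotonically across *every* channel, including resets. Its total change is at most $2\ln d$. We show that the noise before gate $m$ accounts, on average, for a change of at least $v_m\delta_mF_{mm}/4$.

It matters that some noise precedes the gate, as it does in Ref. [3]. An $X$ rotation that is only followed by dephasing can be corrected exactly with a noiseless ancilla [17].

### C. Arbitrary single-qubit noise

Theorem 1 says nothing when $\delta_m=0$, as happens for $Z$ rotations under amplitude damping. For single-qubit gates this restriction can be removed.

**Theorem 2.** *Let $\mathcal N$ be any non-unitary qubit channel and let $\mathcal G$ be a finite set of axes. There is a constant $C(\mathcal N,\mathcal G)$ such that every $\mathcal N$-noisy QNN with axes in $\mathcal G$ and independent uniform angles satisfies*

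$$
\mathbb E\operatorname{Tr}F\le C(\mathcal N,\mathcal G)\,n.
$$

*For the standard noises and the axes $X,Y,Z$, one may take $C=67/p$.*

We prove this in Appendix B. The method of Theorem 1 extends to all cases except one, namely amplitude damping along the rotation axis. There we store each angle in an auxiliary quantum state and use a second entropy argument.

### D. A QNN that attains the bound

A trace of order $n/p$ could be concentrated in a few eigenvalues. For example, $n$ independent qubits have rank at most $3n$, however many gates they receive. The next theorem shows that the full budget can be spread over distinct directions.

**Theorem 3.** *There are absolute constants $p_0,C_0>0$ such that the following holds for $0<p\le p_0$ and $n\ge C_0\ln(1/p)$. There is a layered $n$-qubit circuit, made of trainable $Z$ rotations and fixed unitaries on at most $C_0\ln(1/p)$ qubits, whose input is a mixture of basis states. Let $\mathcal N^{\otimes n}$ act before and after each layer, for any qubit channel with $\|\mathcal N-\mathrm{id}\|_\diamond\le p$. Then, at every $\boldsymbol\theta$, at least $n/(150p)$ eigenvalues of the QFIM are at least $1/16$.*

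The proof is in Appendix C. Gates within a layer act in parallel, and no resets or ancillas are used. A small register stores a random label in a classical code. The label selects Clifford gates that are inserted between the rotations. Averaged over labels, the derivatives for different times become nearly orthogonal, while each signal stays on one qubit and survives for a time of order $1/p$.

### E. Bounds at every point of the landscape

We finally determine which channels allow the behavior of Proposition 1.

**Theorem 4.** *Let $\mathcal N$ be a qubit channel, and let $\mathcal D(\rho)=I/2$.*

*(i) If $\mathcal N$ has Kraus rank four, write $\mathcal N=s\mathcal D+(1-s)\mathcal N'$ with $0<s\le1$ and $\mathcal N'$ a channel. Every $\mathcal N$-noisy QNN satisfies $\operatorname{Tr}F\le(16\ln2)\,n/s$ at every $\boldsymbol\theta$.*

*(ii) Otherwise there is $a>0$ such that, for every $n$, some $\mathcal N$-noisy QNN with $2^n-1$ rotations about one Pauli axis satisfies $F\ge aI/2$ on $\mathcal B$.*

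See Appendix D for the proof. Part (i) is the case closest to earlier work, since a gate of full Kraus rank can be simulated from a classical random variable [11], to which the ideas of Refs. [13, 14] apply. Part (ii) shows that no pointwise argument of that kind can give Theorem 2.

## IV. Implications for capacity measures

Our results determine the largest possible average value of the measure proposed in Ref. [3].

**Corollary 1.** *Let $\mathcal N$ be a standard noise of strength $p\le p_0/3$. Let $0<\epsilon\le1/32$ and $n\ge C_1\ln(1/(p\epsilon))$, for a suitable absolute constant $C_1$. Then*

$$
\sup\ \mathbb E\,D^{(\epsilon)}=\Theta\!\left(\frac n{p\,\epsilon}\right),
$$

*with absolute implied constants. The supremum is over $\mathcal N$-noisy QNNs of any depth with Pauli axes and $n$ output qubits, and the angles are independent and uniform.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, note that each standard noise is within $3p$ of the identity in diamond norm. Run $k=\lfloor1/(32\epsilon)\rfloor$ copies of the circuit of Theorem 3, each on $\lfloor n/2\rfloor$ qubits and with its own parameters. Output one uniformly chosen copy together with its index. The QFIM is the direct sum of the $k$ individual matrices, divided by $k$. It has $\Omega(kn/p)$ eigenvalues of size at least $1/(16k)>\epsilon$. ∎

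We also obtain a necessary condition for quasi-overparametrization. Suppose that a QNN satisfying the assumptions of Eq. (4) keeps $R$ eigenvalues above $\epsilon$ on at least half of its landscape. Then $\mathbb E\operatorname{Tr}F\ge R\epsilon/2$, so

$$
\delta\le\frac{23\,n}{R\,\epsilon}.
$$

At fixed noise strength and threshold, all the noiseless directions can therefore survive only if the saturated rank is $O(n)$. A polynomial rank makes noiseless overparametrization efficient [1], but it does not suffice here. A rank of order $n^2$ requires $\delta=O(1/n)$, and a universal ansatz requires $\delta=O(n2^{-n})$.

## V. Conclusions

Exponential decay of the QFIM depends on the type of noise and on the absence of fresh qubits. The linear limit on typical capacity depends on neither. For independently parametrized single-qubit rotations about finitely many axes, it holds under every non-unitary noise preceding the gates and under any intermediate processing. For the weak standard noises, its order $n/p$ is optimal.

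Our bounds do not cover parameters shared among many gates. Nor do they cover logical rotations compiled into discrete fault-tolerant gates, where the parameter is no longer a physical angle. Two quantitative questions remain open. We do not know whether Theorem 3 holds with only two-qubit fixed gates, or whether the constant in Theorem 2 can be made uniform over all axes.

## Appendix A: Proof of Theorem 1

Tensor factors of the identity are often omitted, and all integrals over $u$ run over $(0,\infty)$. Write a unital completely positive map as $\Psi(A)=V^\dagger(A\otimes I)V$, with $V$ an isometry, and set

$$
\Gamma_\Psi(A)=\Psi(A^\dagger A)-\Psi(A)^\dagger\Psi(A)=V^\dagger A^\dagger(I-VV^\dagger)AV\ge0.
$$

Let $f(x)=x\ln x$. For $J\ge0$ put $W_u=J(J+u)^{-1}$. Scalar integration gives

$$
f(J)=\int\Big(\frac J{1+u}-W_u\Big)du,\qquad J=\int W_u^2\,du. \tag{A1}
$$

We need a remainder term in the operator Jensen inequality. The resolvent identity in its proof is the one used in Ref. [18].

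**Lemma 1.** *For every unital completely positive $\Psi$ and every $J\ge0$,*

$$
\Psi(f(J))-f(\Psi(J))\ge\int\Gamma_\Psi(W_u)\,du.
$$

*Proof.* Put $G=J+u$, so that $W_u=I-uG^{-1}$. By (A1), the left side equals $\int u\,[\Psi(G^{-1})-\Psi(G)^{-1}]\,du$. Let $\Xi=G^{-1}V-V\Psi(G)^{-1}$. Expanding the product and using $G\ge u$, we get

$$
\Psi(G^{-1})-\Psi(G)^{-1}=\Xi^\dagger G\,\Xi\ge u\,\Xi^\dagger(I-VV^\dagger)\Xi=u\,\Gamma_\Psi(G^{-1}).
$$

Finally, $u^2\Gamma_\Psi(G^{-1})=\Gamma_\Psi(W_u)$. ∎

**Step 1: a monotone quantity.** Fix $\boldsymbol\theta$ and cut the circuit between two consecutive channels. Let $\sigma$ be the state at the cut, on a space $H$. Let $\Phi$ be the remaining channel from $H$ to the output $Q$. Define

$$
J=\sum_{x,y=1}^d\Phi^*(|x\rangle\langle y|)\otimes|x\rangle\langle y|\ \ge0,\qquad \mathcal P=\operatorname{Tr}[(\sigma\otimes I_Q)f(J)].
$$

The quantity $\mathcal P$ has the form of a Belavkin–Staszewski relative entropy [19]. Note that $\operatorname{Tr}_H[\sigma J]=\Phi(\sigma)^T$.

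Regard the preparation of $\rho$ as a channel from a one-dimensional system. At the cut before it, $J=\rho_{\boldsymbol\theta}^T$, so $\mathcal P\ge-\ln d$. At the final cut, $\Phi$ is the identity and $J$ is $d$ times a projector, so $\mathcal P=\ln d$.

Moving the cut forward through a channel $\Lambda$ changes $\mathcal P$ by

$$
\operatorname{Tr}\big[\sigma\,\big(\Psi(f(J))-f(\Psi(J))\big)\big],\qquad\Psi=\Lambda^*\otimes\mathrm{id}_Q.
$$

Here $\sigma$ belongs to the earlier cut and $J$ to the later one. Every such change is nonnegative by Lemma 1. If $\Delta_m$ denotes the change across $\mathcal N_m$, it follows that

$$
\sum_m\Delta_m\le2\ln d\qquad\text{for every }\boldsymbol\theta. \tag{A2}
$$

**Step 2: one gate.** Fix all angles except $\theta=\theta_m$. Let $\sigma$ be the state entering $\mathcal N_m$, and put $\sigma'=\mathcal N_m(\sigma)$ and $\Psi=\mathcal N_m^*\otimes\mathrm{id}_Q$. At the cut between the noise and the gate,

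$$
J(\theta)=e^{i\theta P_m/2}J(0)\,e^{-i\theta P_m/2}.
$$

The same relation holds for $W_u(\theta)$. Lemma 1 gives

$$
\Delta_m\ge\int\operatorname{Tr}[\sigma\,\Gamma_\Psi(W_u(\theta))]\,du. \tag{A3}
$$

We next bound $F_{mm}$ by a purification argument, as in Ref. [20]. A dot denotes $\partial_\theta$. For Hermitian $L$ on $Q$, set

$$
a_u=W_u(\sqrt{\sigma'}\otimes L),\qquad b_u=\dot W_u(\sqrt{\sigma'}\otimes I).
$$

The second identity in (A1) yields

$$
\operatorname{Tr}[\rho_{\boldsymbol\theta}^TL^2]=\int\|a_u\|_2^2\,du,\qquad\operatorname{Tr}[\dot\rho_{\boldsymbol\theta}^{\,T}L]=2\operatorname{Re}\int\operatorname{Tr}[a_u^\dagger b_u]\,du.
$$

Differentiation under the integral is justified by $\|\dot W_u\|\le\|W_u\|\le\min(1,\|J\|/u)$. Transposition preserves the QFIM, and $4\operatorname{Re}\operatorname{Tr}[a^\dagger b]-\|a\|_2^2\le4\|b\|_2^2$. Equation (2) therefore gives

$$
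F_{mm}\le4\int\operatorname{Tr}[\sigma'\,\dot W_u^2]\,du. \tag{A4}
$$

**Step 3: averaging the angle.** Let $\Pi_\pm=(I\pm P_m)/2$. Suppose that $\kappa_m\ge0$ satisfies

$$
\Gamma_\Psi(B)\ge\kappa_m\Psi(B^\dagger B)\quad\text{whenever }B=\Pi_+B\Pi_-\text{ or }B=\Pi_-B\Pi_+. \tag{A5}
$$

With $B_u=\Pi_+W_u(0)\Pi_-$, we have

$$
W_u(\theta)=A_u+e^{i\theta}B_u+e^{-i\theta}B_u^\dagger,\qquad\dot W_u^2=B_u^\dagger B_u+B_uB_u^\dagger,
$$

where $A_u$ does not depend on $\theta$.

The expression $|A|_\sigma^2=\operatorname{Tr}[\sigma\Gamma_\Psi(A)]$ is a positive semidefinite Hermitian form in $A$, and the form does not depend on $\theta$. The coefficients of $\cos\theta$ and $\sin\theta$ in $W_u(\theta)$ are $B_u+B_u^\dagger$ and $i(B_u-B_u^\dagger)$. The variance of $W_u(\theta)$ in this form is the trace of their real Gram matrix times the covariance matrix of $(\cos\theta,\sin\theta)$. Hence

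$$
\begin{aligned}
\mathbb E_\theta|W_u(\theta)|_\sigma^2&\ge v_m\big(|B_u+B_u^\dagger|_\sigma^2+|B_u-B_u^\dagger|_\sigma^2\big)\\
&=2v_m\big(|B_u|_\sigma^2+|B_u^\dagger|_\sigma^2\big)\ \ge\ 2v_m\kappa_m\operatorname{Tr}[\sigma'\dot W_u^2].
\end{aligned}
$$

By (A3) and (A4), $\mathbb E\Delta_m\ge v_m\kappa_m\mathbb E[F_{mm}]/2$. Summing with (A2), we obtain

$$
\sum_mv_m\kappa_m\,\mathbb E[F_{mm}]\le4\ln d. \tag{A6}
$$

**Step 4: the value of $\kappa_m$.** If $B=\Pi_\pm B$, then $\Psi(B)=(V^\dagger\Pi_\pm)(BV)$. Moreover,

$$
\|V^\dagger\Pi_\pm\|^2=\|\mathcal N_m^*(\Pi_\pm)\|\le1-\delta_m/2.
$$

Thus $\Psi(B)^\dagger\Psi(B)\le(1-\delta_m/2)\Psi(B^\dagger B)$, and (A5) holds with $\kappa_m=\delta_m/2$. Substituting in (A6) proves the first claim. Uniform angles have $v_m=1/2$, which gives Eq. (4). ∎

## Appendix B: Proof of Theorem 2

We first treat the exceptional case.

**Lemma 2.** *Let $0<g<1$. Every $\mathcal A_g$-noisy QNN with only $Z$ rotations and independent uniform angles satisfies $\mathbb E\operatorname{Tr}F\le64\ln d/g$.*

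*Proof.* **Step 1: storing the angles.** We adapt the idea of storing a rotation in a program state [21]. Fix $K\ge1$ and let $\tau_k=\tau_0(1-g)^k$, for $0\le k\le K$, be a probability distribution. Then $\tau_0\ge g$. Put

$$
|\pi_\theta\rangle=\sum_k\sqrt{\tau_k}\,e^{ik\theta}|k\rangle.
$$

Apply to the qubit and this program the isometry

$$
|0,k\rangle\mapsto|0,k\rangle,\qquad|1,k\rangle\mapsto|1,k-1\rangle\ \ (k\ge1),\qquad|1,0\rangle\mapsto|0,\perp\rangle,
$$

where $|\perp\rangle$ is an extra basis vector. Then discard the program. The resulting channel fixes $|0\rangle\langle0|$ and maps

$$
\begin{aligned}
|1\rangle\langle0|&\mapsto\sqrt{1-g}\,(1-\tau_K)\,e^{i\theta}|1\rangle\langle0|,\\
|1\rangle\langle1|&\mapsto(1-\tau_0)|1\rangle\langle1|+\tau_0|0\rangle\langle0|.
\end{aligned} \tag{B1}
$$

As $K\to\infty$, this channel and its derivative converge to those of the noisy gate. By Eq. (2), $F_{mm}$ is lower semicontinuous in the state and its derivative. By Fatou's lemma, it suffices to prove the bound for each $K$, with every noisy gate replaced by (B1). The output is then a fixed channel applied to $\bigotimes_m|\pi_{\theta_m}\rangle$.

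**Step 2: an entropy budget.** Let

$$
|\Omega\rangle=\sum_k\sqrt{\tau_k}\,|k\rangle_R|k\rangle,\qquad|\theta\rangle=\sum_ke^{-ik\theta}|k\rangle_R,\qquad\tau=\operatorname{diag}(\tau_k).
$$

Then $\langle\theta|\Omega\rangle=|\pi_\theta\rangle$ and $\mathbb E|\theta\rangle\langle\theta|=I$.

Supply the first $m$ programs as before, and replace each later one by half of a copy of $|\Omega\rangle$. Call the resulting state $\omega_m$. It lives on $QR_{m+1}\cdots R_M$. With $S$ the von Neumann entropy, define

$$
h_m=\mathbb E\,S(\omega_m)-(M-m)S(\tau).
$$

We have $h_M\le\ln d$. The Araki–Lieb inequality $S(QR)\ge S(R)-S(Q)$ gives $h_0\ge-\ln d$.

Fix $\theta_1,\dots,\theta_{m-1}$. Write $\omega=\omega_{m-1}$ and $\eta_\theta=\langle\theta|\omega|\theta\rangle$, with the contraction taken on $R_m$. Thus $\eta_\theta$ is $\omega_m$ at $\theta_m=\theta$. The marginal of $\omega$ on $R_m$ is $\tau$. Hence $h_m-h_{m-1}$ is the average over the earlier angles of

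$$
\ell=\operatorname{Tr}[\omega(\ln\omega-\ln(\tau\otimes I))]+\mathbb E_\theta S(\eta_\theta).
$$

**Step 3: a lower bound on $\ell$.** We use Kosaki's variational method [22]. Let $(s_i,|e_i\rangle)$ and $(w_j,|f_j\rangle)$ be the eigenpairs of $\tau\otimes I$ and $\omega$. For Hermitian $T$, completing the square in each entry $\langle e_i|T|f_j\rangle$ gives

$$
2\operatorname{Tr}[\omega T]-\operatorname{Tr}[\tau T^2]-u\operatorname{Tr}[\omega T^2]\ \le\ q_u:=\sum_{i,j}\frac{|\langle e_i|f_j\rangle|^2w_j^2}{s_i+uw_j}. \tag{B2}
$$

Direct integration shows that $\int(q_u-\frac1{1+u})\,du$ equals the first term of $\ell$.

Choose

$$
\xi_u(\theta)=\eta_\theta(I+u\eta_\theta)^{-1},\qquad T=\mathbb E\big[|\theta\rangle\langle\theta|\otimes\xi_u(\theta)\big].
$$

Then $\operatorname{Tr}[\omega T]=\mathbb E\operatorname{Tr}[\eta_\theta\xi_u]$. The map from $\xi_u$ to $T$ is unital and completely positive, so the Schwarz inequality gives $\operatorname{Tr}[\omega T^2]\le\mathbb E\operatorname{Tr}[\eta_\theta\xi_u^2]$.

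The $(k,k')$ block of $T$ is the Fourier coefficient $\hat\xi_u(k-k')$. Each block row contains each frequency at most once, and row $k=0$ contains no positive frequency. Since $\xi_u$ is Hermitian, its positive frequencies carry half of the variance $\mathcal V_u=\mathbb E\|\xi_u-\mathbb E\xi_u\|_2^2$. By Parseval's identity,

$$
\operatorname{Tr}[\tau T^2]\le\mathbb E\operatorname{Tr}[\xi_u^2]-\frac{\tau_0}2\mathcal V_u.
$$

Substituting these three relations in (B2) gives

$$
q_u\ge\mathbb E\operatorname{Tr}[\eta_\theta^2(I+u\eta_\theta)^{-1}]+\frac g2\mathcal V_u.
$$

Subtract $1/(1+u)$ and integrate. The first term on the right becomes $-\mathbb E S(\eta_\theta)$, so

$$
\ell\ge\frac g2\int\mathcal V_u\,du. \tag{B3}
$$

**Step 4: from variance to Fisher information.** Fix any angle $\theta^*$ and a basis $\{|x\rangle\}$ attaining the quantum Fisher information $F_\eta(\theta^*)$ of $\eta_\theta$. By (B1),

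$$
p_x(\theta)=\langle x|\eta_\theta|x\rangle=\alpha_x+\beta_x\cos(\theta-\phi_x),\qquad0\le\beta_x\le\alpha_x.
$$

Omit the outcomes with $\alpha_x=0$. Since $\dot p_x^2\le(\beta_x/\alpha_x)^2p_x(2\alpha_x-p_x)$, we have

$$
F_\eta(\theta^*)\le2\sum_x\beta_x^2/\alpha_x.
$$

On the other hand, $\int\xi_u^2\,du=\eta_\theta$, so $\int\|\xi_u(\theta)|x\rangle\|^2du=p_x(\theta)$. The reverse triangle inequality gives

$$
\begin{aligned}
\int\mathcal V_u\,du&\ge\frac14\,\mathbb E\int\|\xi_u(\theta)-\xi_u(\theta+\pi)\|_2^2\,du\\
&\ge\frac14\sum_x\mathbb E\Big(\sqrt{p_x(\theta)}-\sqrt{p_x(\theta+\pi)}\Big)^2\ \ge\ \frac18\sum_x\frac{\beta_x^2}{\alpha_x}.
\end{aligned}
$$

The last step uses $(\sqrt{\alpha+y}-\sqrt{\alpha-y})^2\ge y^2/\alpha$. Together with (B3), this yields $F_\eta(\theta^*)\le32\ell/g$.

Finally, measure each $R_j$ with $j>m$ in the orthonormal basis

$$
\big\{(K+1)^{-1/2}\,|\varphi_j+2\pi l/(K+1)\rangle\big\}_{l=0}^K.
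$$

The outcomes are uniform, and each prepares the program with the corresponding angle. Applying monotonicity of the QFIM and averaging over the offsets $\varphi_j$, we find that the mean of $F_{mm}$ over the later angles is at most $F_\eta(\theta_m)$. Hence $\mathbb E F_{mm}\le32(h_m-h_{m-1})/g$. The sum over $m$ is at most $64\ln d/g$. ∎

*Proof of Theorem 2.* It suffices to bound the contribution of each axis separately. Indeed, after conditioning on the other angles, their gates become fixed channels.

Let $|0\rangle,|1\rangle$ be the eigenvectors of the chosen generator, and let $V$ be a Stinespring isometry of $\mathcal N$. The operators in (A5) have the form $x\otimes B'$, with $x=|0\rangle\langle1|$ or $x=|1\rangle\langle0|$. Thus (A5) follows from the two $2\times2$ inequalities

$$
\Gamma_{\mathcal N^*}(x)\ge\kappa\,\mathcal N^*(x^\dagger x).
$$

If $\ker\Gamma_{\mathcal N^*}(x)\subseteq\ker\mathcal N^*(x^\dagger x)$ for both choices of $x$, some $\kappa>0$ works. Equation (A6) then bounds the contribution of this axis by $8\ln d/\kappa$.

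Otherwise, exchanging the labels and reversing the angles if necessary, there is a vector $\psi$ with

$$
0\ne(|0\rangle\langle1|\otimes I)V\psi\in\operatorname{ran}V.
$$

Write $V\psi=|1\rangle\otimes e+|0\rangle\otimes e'$. Then $e\ne0$ and $|0\rangle\otimes e\in\operatorname{ran}V$. Orthogonalizing these two vectors gives an orthonormal basis of $\operatorname{ran}V$ of the form

$$
|0\rangle|e_0\rangle,\qquad\sqrt{1-g}\,|1\rangle|e_0\rangle+\sqrt g\,|0\rangle|e_1\rangle,
$$

with $e_0\perp e_1$ and $0\le g<1$. Therefore $\mathcal N$ is a unitary followed by $\mathcal A_g$, and $g>0$ because $\mathcal N$ is not unitary. Absorb the unitary into the preceding fixed channel and apply Lemma 2.

It remains to compute the constants for the standard noises.

- For depolarizing noise, $\delta_m=p$, which gives $16\ln d/p$.
- For bit-flip noise, $\kappa=p$ works for the axes $Y$ and $Z$. For the axis $X$, we have $\mathcal N^*(x)=(1-2p)x$ and $\mathcal N^*(x^\dagger x)=x^\dagger x$, so $\kappa=4p(1-p)\ge p$. This gives $8\ln d/p$.
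- For amplitude damping, the axes $X$ and $Y$ have $\delta_m=1-\sqrt{1-p}\ge p/2$ and together contribute at most $32\ln d/p$. The axis $Z$ contributes at most $64\ln d/p$.

In all cases the total is at most $96\ln d/p<67n/p$. ∎

## Appendix C: Proof of Theorem 3

Set $T=\lfloor1/(30p)\rfloor$, $K=T^4$ and $b=\lceil1200\ln T\rceil$. By choosing $p_0$ small, we may assume that $T$ exceeds any absolute constant.

**Step 1: a table of Clifford gates.** Given single-qubit Clifford gates $C_{s,t}$, for $s\le K$ and $t\le T$, let $r_s(\vartheta)$ be the Bloch vector of

$$
e^{-i\vartheta_TZ/2}C_{s,T}\cdots e^{-i\vartheta_1Z/2}C_{s,1}|0\rangle.
$$

We claim that the table can be chosen so that, for all $\vartheta\in[0,2\pi]^T$,

$$
\Big[\frac1K\sum_s\partial_tr_s\cdot\partial_{t'}r_s\Big]_{t,t'}\ge\frac I2. \tag{C1}
$$

Choose the gates independently and uniformly, and fix $\vartheta$. Let $r$ be the Bloch vector just before $C_{s,t'}$. Let $e$ be the image of the $z$ axis under the inverse of that gate. It is uniform on the six signed coordinate directions and independent of the earlier gates.

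For $t<t'$, the summand in (C1) equals $\partial_tr\cdot(e\times r)$, which has mean zero. For $t=t'$, it equals $|e\times r|^2$, which has mean $2/3$.

All first and second partial derivatives of $r_s$ have length at most one. Each summand therefore lies in $[-1,1]$ and is $2$-Lipschitz in each angle. By Hoeffding's inequality, an entry differs from its mean by more than $1/(12T)$ with probability at most $2e^{-T^2/288}$.

A grid of spacing $1/(24T^2)$ has $e^{O(T\ln T)}$ points. A union bound gives a table with no such deviation on the grid. At every $\vartheta$, each entry is then within $1/(6T)$ of its mean. The matrix is within $1/6$ of $2I/3$ in operator norm, which proves (C1).

**Step 2: one block of the circuit.** A block has $b$ label qubits and $b$ signal qubits. Choose words $x_1,\dots,x_K\in\{0,1\}^b$ at pairwise distance greater than $b/4$. A greedy choice works, because a Hamming ball of radius $b/4$ has at most $2^{0.82b}$ points. Let $\operatorname{dec}(x)$ be the index of a nearest word.

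The input is $K^{-1}\sum_s|x_s\rangle\langle x_s|\otimes|0\rangle\langle0|^{\otimes b}$. Round $t$ has two layers. The first is the fixed unitary

$$
\sum_x|x\rangle\langle x|\otimes C_{\operatorname{dec}(x),t}^{\otimes b}. \tag{C2}
$$

The second rotates each signal qubit $j$ about $Z$ by its own angle $\theta_{j,t}$. In total there are $2T+1\le3T$ noise layers.

For each $s$, compare this with a reference circuit in which (C2) is replaced by $I\otimes C_{s,t}^{\otimes b}$. In the reference circuit all qubits evolve independently. At any time, a label qubit would be read incorrectly with probability at most $3Tp/2\le1/20$. Wrong decoding requires more than $b/8$ errors, so by Hoeffding's inequality it has probability at most $\eta=e^{-b/100}\le T^{-12}$.

The two unitaries agree on the subspace where $\operatorname{dec}(x)=s$. Applied to the reference state, they give outputs within $4\sqrt\eta$ in trace norm. Replacing them one at a time costs at most $4T\sqrt\eta$.

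Let $\rho'$ be the true output of the block after its label is measured and decoded. This processing cannot increase the QFIM. Let $\tilde\rho_s(\vartheta)$ be the noisy single-qubit output for row $s$ of the table, with Bloch vector $\tilde r_s(\vartheta)$. Write $\theta_j=(\theta_{j,t})_t$. For all angles,

$$
\|\rho'-\hat\rho\|_1\le4T\sqrt\eta+2\eta\le\zeta:=6T^{-5},\qquad\hat\rho=\frac1K\sum_s|s\rangle\langle s|\otimes\bigotimes_j\tilde\rho_s(\theta_j).
$$

Also $|\tilde r_s-r_s|\le3Tp\le1/10$. Both estimates hold for first partial derivatives as well. This follows from the identity $h'(\theta)=[h(\theta+\pi/2)-h(\theta-\pi/2)]/2$ for trigonometric polynomials of degree one.

**Step 3: the eigenvalues.** Fix $\boldsymbol\theta$. For $y=(y_{j,s})$ with $y_{j,s}\in\mathbb R^3$, define

$$
L(y)=\sqrt K\sum_s|s\rangle\langle s|\otimes\sum_jy_{j,s}\cdot\big(\vec\sigma^{(j)}-\tilde r_s(\theta_j)\big).
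$$

Given $s$, the terms for different $j$ are independent and centered in $\hat\rho$. Hence $\operatorname{Tr}[\hat\rho L(y)^2]\le|y|^2$. Moreover $\|L(y)\|\le2\sqrt{Kb}\,|y|$, so for large $T$

$$
\operatorname{Tr}[\rho'L(y)^2]\le(1+4Kb\zeta)|y|^2\le2|y|^2.
$$

Define a real matrix $A$ with $bT$ columns by $y^TAz=\operatorname{Tr}[L(y)\partial_z\rho']$. Taking $y=Az/2$ in Eq. (2) shows that the QFIM of the block is at least $A^TA/2$.

Let $A_0$ have entries $K^{-1/2}\partial_tr_s(\theta_j)$ in rows $(j,s)$ and column $(j,t)$, and zeros elsewhere. By (C1), $|A_0z|\ge|z|/\sqrt2$. By Step 2, each column of $A-A_0$ has length at most $1/10+2\sqrt{Kb}\,\zeta\le1/8$. Thus $\|A-A_0\|_2^2\le bT/64$.

It follows that at most $bT/8$ singular values of $A-A_0$ exceed $1/\sqrt8$. On a subspace of dimension at least $7bT/8$, we therefore have $|Az|\ge|z|/\sqrt8$. The block has at least $7bT/8$ QFIM eigenvalues of size at least $1/16$.

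Take $\lfloor n/(2b)\rfloor\ge n/(4b)$ independent blocks. Their QFIMs form a direct sum, which has at least $7nT/32\ge n/(150p)$ such eigenvalues. ∎

## Appendix D: Proof of Theorem 4

**(i)** The stated decomposition exists because the Choi matrix of $\mathcal N$ is positive definite. Use the notation of Appendix A, and choose Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ on the rotated qubit so that $P_m=\sigma_3$. Expand

$$
W_u(\theta)=I\otimes w_0+\sum_{i=1}^3\sigma_i\otimes w_i,\qquad\Sigma_u=I\otimes\sum_{i=1}^3w_i^2.
$$

Operator convexity of $A\mapsto A^\dagger A$ shows that $\Gamma_\Psi$ is concave in $\Psi$. Hence

$$
\Gamma_\Psi(W_u)\ge s\,\Gamma_{\mathcal D^*\otimes\mathrm{id}}(W_u)=s\,\Sigma_u.
$$

Also $\dot W_u=\sigma_1\otimes w_2-\sigma_2\otimes w_1$, so $\dot W_u^2\le2\Sigma_u$. Since $\Sigma_u$ acts trivially on the noisy qubit, $\operatorname{Tr}[\sigma'\Sigma_u]=\operatorname{Tr}[\sigma\Sigma_u]$. Equations (A3) and (A4) give $F_{mm}\le8\Delta_m/s$ at every point, and (A2) completes the proof.

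**(ii)** Let $\mathcal K$ be the span of the Kraus operators, so that $\dim\mathcal K\le3$. Suppose that both $Y\mathcal K\subseteq\mathcal K$ and $Z\mathcal K\subseteq\mathcal K$. Then $\mathcal K$ is a proper left ideal of the $2\times2$ matrices, so its elements annihilate a common nonzero vector. This contradicts trace preservation. We may therefore choose $P\in\{Y,Z\}$ with $P\mathcal K\not\subseteq\mathcal K$.

Let $\omega$ be the state obtained by applying $\mathcal N$ to half of a Bell pair. Its support is the vectorization of $\mathcal K$. If $\Pi$ projects onto its kernel, then $a=\operatorname{Tr}[\Pi P\omega P]>0$. After the rotation $e^{-i\theta P/2}$, the outcome $\Pi$ has probability $a\sin^2(\theta/2)$.

Perform this test with a fresh Bell pair for each of $2^n-1$ angles. Output the index of the first success, or $0$ if there is none. This is an $\mathcal N$-noisy QNN with $n$ output qubits, and Eq. (3) gives $F\ge aI/2$ on $\mathcal B$. ∎
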